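# A Short Proof That Relaxed Non-Anticipativity Preserves the Dantzig-Wolfe Bound of Monotone Two-Stage Stochastic Mixed-Integer Programs on Hyper-Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Elderhorst, Romeijnders, Lejeune, and Dehghanian on monotone two-stage stochastic mixed-integer programs (SMIPs) with bounded feasible regions and relatively complete recourse. The theorem concerns the Dantzig-Wolfe (DW) master problem whose non-anticipativity constraints (NACs) are weakened in the directions of monotonicity. It states that this problem still yields the convex envelope of each second-stage value function, provided that the convex hull of the first-stage feasible set is a hyper-rectangle. Our proof rests on the fact that a weighted average of boxes is the box with the averaged endpoints. It needs no induction, no duality, and no prior description of the convex envelope. The same fact gives their second theorem: with pure-binary first-stage variables, the relaxation is exact at every feasible first-stage decision.

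**Key words:** stochastic programming, Dantzig-Wolfe decomposition, monotonicity, convex envelope, Riesz decomposition.

## 1 Introduction

In many planning problems under uncertainty, extra capacity bought today cannot raise the cost of operating tomorrow. Decomposition methods for two-stage stochastic mixed-integer programs (SMIPs) can take advantage of this. Such methods, see, e.g., Carøe and Schultz (1999) and the survey by Romeijnders et al. (2026), often give every scenario its own copy of the first-stage decision and tie the copies together by non-anticipativity constraints (NACs). Under monotonicity, these equations can be weakened to inequalities.

Singh et al. (2009) use such inequalities in a Dantzig-Wolfe (DW) decomposition for capacity planning. Elderhorst et al. (2026) allow the direction of monotonicity to depend on the scenario and the variable, and they delete the NACs of variables that do not affect a scenario. They show that this can weaken the DW bound. Their main structural result (their Theorem 1) is that nothing is lost if the convex hull of the first-stage feasible set is a hyper-rectangle, or *box*.

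Their proof is the only earlier one that we know of. It starts from the known description of the convex envelope by the master problem with equality NACs, and uses two propositions to reduce the theorem to monotonicity of that envelope. Monotonicity is then shown by induction over the coordinates. Each step adds columns to the master problem, redistributes the weights, and verifies three invariants.

Our approach is to keep the weights and move the points. The points that a scenario copy may be matched with under the relaxed NACs form a box, and the endpoints of this box are affine in the copy. Hence, a point in the box of an average of columns is the average of the points with the same relative position in the boxes of these columns. The theorem then follows from Jensen's inequality.

This splitting is classical. It is a form of the Riesz decomposition property, and we use it as in the standard proof that a solid subset of a vector lattice has a solid convex hull; see Schaefer (1974) for this theory. Related coordinate-wise enlargements of polyhedra are studied by Balas and Fischetti (1997). From Elderhorst et al. (2026) we retain the observation that moving a coordinate to one of its bounds preserves first-stage feasibility. The theorems below are theirs, and our contribution lies in the proofs:

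- We prove the hyper-rectangle theorem in its full generality, with mixed-integer variables in both stages and any combination of the four types of NACs. We use only elementary properties of convex sets and functions.

- We show that the same splitting gives their exactness theorem for pure-binary first stages (their Theorem 2).

Section 2 introduces the model and states the results, and Section 3 concludes. All proofs are given in the appendix.

## 2 The DW Bound for Monotone Two-Stage SMIPs

Consider the SMIP
$$
\min_{x\in\mathcal X}\Big\{c^\top x+\sum_{s\in S}p_s v_s(x)\Big\},
\qquad
\mathcal X=\big\{x\in\mathbb Z_+^{n_1^{\mathrm I}}\times\mathbb R_+^{n_1^{\mathrm C}}: Ax\ge b\big\}\neq\emptyset,
$$
with a finite scenario set $S$. Let $n=n_1^{\mathrm I}+n_1^{\mathrm C}$ and $N=\{1,\dots,n\}$. Each result concerns a single scenario, so we fix $s\in S$ and suppress it from the notation. The second-stage value function is
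$$
v(x)=\min_{y\in\mathcal Y(x)}q^\top y,
\qquad
\mathcal Y(x)=\big\{y\in\mathbb Z_+^{n_2^{\mathrm I}}\times\mathbb R_+^{n_2^{\mathrm C}}: Wy\ge h-Tx\big\},
$$
and we write $\mathcal F=\{(x,y):x\in\mathcal X,\ y\in\mathcal Y(x)\}$. The following is assumed throughout.

**Assumption 1.** *The set $\mathcal Y(x)$ is non-empty for all $x\in\mathcal X$, and $\operatorname{conv}(\mathcal F)$ is a polytope.*

The second condition holds whenever $\mathcal F$ is bounded, since $\mathcal F$ is then a finite union of polytopes. This is the setting in which Elderhorst et al. (2026, Assumption 1 and Section 2.2) formulate their master problem. In particular, the minimum defining $v(x)$ is attained for all $x\in\mathcal X$.

### 2.1 Relaxed NACs and the Master Problem

Let $\bowtie\ =(\bowtie_i)_{i\in N}$ be a vector of relations $\bowtie_i\ \in\{\le,\ge,=,\square\}$, where $\square$ holds between any two real numbers. For $z,x\in\mathbb R^n$, the notation $z\bowtie x$ means that $z_i\bowtie_i x_i$ for every $i\in N$.

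**Definition 1.** *The set $\Theta$ consists of those $\bowtie$ for which $v(z)\ge v(x)$ whenever $z,x\in\mathcal X$ and $z\bowtie x$.*

The *columns* $(x^k,y^k)$, $k\in K$, are the extreme points of $\operatorname{conv}(\mathcal F)$. An extreme point of the convex hull of a set belongs to that set, and therefore
$$
x^k\in\mathcal X\quad\text{and}\quad v(x^k)\le q^\top y^k\qquad\text{for all }k\in K. \tag{1}
$$
With $\Lambda=\{\lambda\in\mathbb R_+^K:\sum_{k}\lambda^k=1\}$, the cost that the DW master problem assigns to the scenario at $x$ is
$$
\bar v(x,\bowtie)=\min_{\lambda\in\Lambda}\Big\{\sum_{k\in K}\lambda^k q^\top y^k\ :\ \sum_{k\in K}\lambda^k x^k\bowtie x\Big\}. \tag{2}
$$
This is the function $\bar v_s(x,K_s,\bowtie_s)$ of Elderhorst et al. (2026). The DW bound is the minimum of $c^\top x+\sum_{s}p_s\bar v_s(x,\bowtie_s)$ over $x\in\operatorname{conv}(\mathcal X)$.

**Definition 2.** *A* convex minorant *of $v$ is a convex function $g:\operatorname{conv}(\mathcal X)\to\mathbb R$ with $g\le v$ on $\mathcal X$. The* convex envelope *$\mathrm{co}_{\mathcal X}(v)$ is the pointwise largest convex minorant.*

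The following standard fact does not require monotonicity.

**Proposition 1.** *For every $\bowtie$, the function $\bar v(\cdot,\bowtie)$ is a convex minorant of $v$.*

### 2.2 Splitting a Relaxed NAC over the Columns

For a box $B=\prod_{i\in N}[l_i,u_i]$ and a point $z\in B$, the set
$$
B(z):=\{x\in B: z\bowtie x\}=\prod_{i\in N}[L_i(z),U_i(z)]
$$
is again a box, with the following sides.

| $\bowtie_i$ | $\le$ | $\ge$ | $=$ | $\square$ |
|---|---|---|---|---|
| $[L_i(z),U_i(z)]$ | $[z_i,u_i]$ | $[l_i,z_i]$ | $[z_i,z_i]$ | $[l_i,u_i]$ |

All that we need from this table is that each endpoint is $l_i$, $z_i$, or $u_i$. In particular, $L_i$ and $U_i$ are affine in $z$. This lets us turn the NAC in (2), which constrains only the average of the columns, into one relation for each column.

**Proposition 2.** *Let $B\supseteq\mathcal X$ be a box, and let $x\in B$ and $\lambda\in\Lambda$ satisfy $\sum_k\lambda^kx^k\bowtie x$. Then there are points $w^k\in B(x^k)$, $k\in K$, such that $x=\sum_k\lambda^kw^k$.*

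### 2.3 Exactness of the Relaxed Master Problem

If $B=\operatorname{conv}(\mathcal X)$ and $\bowtie\ \in\Theta$, then the vertices of $B(x^k)$ are feasible and have second-stage cost at most $v(x^k)$. No convex minorant can therefore exceed $v(x^k)$ at $w^k$. Averaging over $k$ gives the main theorem.

**Theorem 1** (Elderhorst et al., 2026, Theorem 1)**.** *If $\bowtie\ \in\Theta$ and $\operatorname{conv}(\mathcal X)$ is a hyper-rectangle, then*
$$
\bar v(x,\bowtie)=\mathrm{co}_{\mathcal X}(v)(x)\qquad\text{for all }x\in\operatorname{conv}(\mathcal X).
$$

The right-hand side does not depend on $\bowtie$, and $(=)_{i\in N}$ always belongs to $\Theta$. Thus, on a hyper-rectangle, the DW bound with equality NACs is unchanged if each scenario uses any element of its own set $\Theta$ instead.

Example 1 illustrates the splitting and shows where the hyper-rectangle is needed. Its data come from the proof of Proposition 8 in Elderhorst et al. (2026).

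**Example 1.** *Let $\mathcal X=\{0,1\}^3$, $B=[0,1]^3$, $\bowtie\ =(\le,\le,\le)$, and*
$$
v(x)=\min\{y\in\{0,1\}:y\ge1-x_2,\ y\ge 1-x_3\}.
$$
*At $x=(1,\frac12,\frac12)$, equal weights on the columns $(x^1,y^1)=((1,0,0),1)$ and $(x^2,y^2)=((0,1,1),0)$ are feasible in (2) and cost $\frac12$. Proposition 2 gives $w^1=(1,0,0)$ and $w^2=(1,1,1)$. These points average to $x$, so $\mathrm{co}_{\mathcal X}(v)(x)\le\frac12v(w^1)+\frac12v(w^2)=\frac12$ as well.*

*If we add the constraint $x_1+x_2+x_3\le2$ to $\mathcal X$, then $w^2$ leaves $\operatorname{conv}(\mathcal X)$. The first coordinate function is now a convex minorant of $v$, and so $\mathrm{co}_{\mathcal X}(v)(x)\ge1>\frac12\ge\bar v(x,\bowtie)$.*

This obstruction cannot arise if $x\in\mathcal X$ is a vertex of $B$, because every $w^k$ with positive weight must then equal $x$. This is the familiar extreme-point argument for binary variables, see Zou et al. (2019), which also underlies the original proof of the next theorem.

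**Theorem 2** (Elderhorst et al., 2026, Theorem 2)**.** *If $\bowtie\ \in\Theta$ and $\mathcal X\subseteq\{0,1\}^n$, then $\bar v(x,\bowtie)=v(x)$ for all $x\in\mathcal X$.*

## 3 Conclusion

Both exactness theorems for the monotone DW master problem follow from splitting the first-stage decision into one point per column while leaving the weights unchanged. When the first-stage convex hull is a hyper-rectangle, each of these points lies in a box whose vertices are feasible and cost no more than the column. At a feasible decision of a pure-binary first stage, each point of positive weight is that decision itself. A natural question for further work is which other first-stage polytopes admit such a splitting.

## 4 Appendix: Proofs

*Proof of Proposition 1.* For $x\in\mathcal X$, take an optimal $y\in\mathcal Y(x)$ and write $(x,y)$ as a convex combination of the columns. Since $x\bowtie x$, the weights are feasible in (2), so $\bar v(x,\bowtie)\le v(x)$. The objective and constraints of (2) are jointly linear in $(\lambda,x)$. Hence, an average of optimal weights at several points is feasible at the average of these points, and it has the average cost. Thus $\bar v(\cdot,\bowtie)$ is finite and convex on $\operatorname{conv}(\mathcal X)$. ∎

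*Proof of Proposition 2.* Let $z=\sum_k\lambda^kx^k\in B$. Since $x\in B(z)$, for each $i\in N$ there is a $t_i\in[0,1]$ with $x_i=(1-t_i)L_i(z)+t_iU_i(z)$. Define
$$
w_i^k=(1-t_i)L_i(x^k)+t_iU_i(x^k),\qquad i\in N,\ k\in K.
$$
Then $w^k\in B(x^k)$, and $\sum_k\lambda^kw^k=x$ because $L_i$ and $U_i$ are affine. ∎

*Proof of Theorem 1.* Let $B=\operatorname{conv}(\mathcal X)=\prod_{i}[l_i,u_i]$. By Proposition 1, it suffices to show that every convex minorant $g$ of $v$ satisfies $g\le\bar v(\cdot,\bowtie)$ on $B$.

The points $l$ and $u$ are extreme in $\operatorname{conv}(\mathcal X)$, so they lie in $\mathcal X$. A vertex $e$ of $B(x^k)$ takes each of its coordinates from $l$, $x^k$, or $u$, and thus meets the integrality restrictions. It also meets the linear constraints, as $e\in\operatorname{conv}(\mathcal X)$. Hence $e\in\mathcal X$, and $x^k\bowtie e$ gives $g(e)\le v(e)\le v(x^k)$. Since $g$ is convex and a box is the convex hull of its vertices,
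$$
g(w)\le v(x^k)\qquad\text{for all }w\in B(x^k),\ k\in K. \tag{3}
$$
Now let $x\in B$, let $\lambda$ be optimal in (2), and take the points $w^k$ of Proposition 2. Jensen's inequality, (3), and (1) give
$$
g(x)\le\sum_{k\in K}\lambda^kg(w^k)\le\sum_{k\in K}\lambda^kv(x^k)\le\sum_{k\in K}\lambda^kq^\top y^k=\bar v(x,\bowtie).\qquad∎
$$

*Proof of Theorem 2.* Let $x\in\mathcal X$, let $\lambda$ be optimal in (2), and apply Proposition 2 with $B=[0,1]^n$. Since $x$ is an extreme point of $B$, we have $w^k=x$ whenever $\lambda^k>0$. For these $k$ it follows that $x^k\bowtie x$, and so $v(x)\le v(x^k)\le q^\top y^k$. Averaging gives $v(x)\le\bar v(x,\bowtie)$, and Proposition 1 gives the reverse inequality. ∎
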